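\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\textsf{N}}
\newcommand{\BF}{\textsf{BF}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
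\newcommand{\zero}{\mathbf{0}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\etab}{\boldsymbol{\eta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\convd}{\stackrel{D}{\longrightarrow}}
\newcommand{\convp}{\stackrel{P}{\longrightarrow}}

\title{Invariance and the Optimality of Mixtures of $g$-Priors\\ in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zellner's $g$-prior has several competing extensions to generalized linear models (GLMs), and Li and Clyde asked whether general desiderata can single one out. We show that invariance does so. All of the extensions are invariant under affine recodings of the predictors. If the predictors are normal, then for every family, link, coefficient vector and covariance matrix, the sampling distribution of the linear predictor given the column space of the design is a prior with Zellner's unweighted geometry. It depends on only two scalars. Mixing over them gives a mixture of $g$-priors whose expected log marginal likelihood is within $\log n+O(1)$ of the best possible for an invariant prior, uniformly in the number $p$ of predictors. When $p/n$ tends to any limit in $(0,1)$ and the likelihood is log-concave, its Bayes rules are asymptotically best among all invariant rules, at every non-null parameter value. For logistic and probit regression we find the limit of the exact Bayes factor and prove that predictions are calibrated and credible intervals have their nominal coverage, even when maximum likelihood estimates do not exist. The prior is exactly null predictive matching for binary responses, and no prior can be for the other standard families with known dispersion.
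\end{abstract}

\section{Introduction}

A Bayesian comparison of many regression models needs a rule that supplies a prior for each of them. In the normal linear model the usual rule is the $g$-prior of \citet{Zellner1986}, $\bbeta\mid g,\sigma^2\sim\N(\zero,g\sigma^2\bS^{-1})$, where $\bS$ is the cross-product matrix of the centered predictors and $g$ has a prior of its own \citep{Liang2008}. \citet{Bayarri2012} derived much of this rule from general criteria. Group invariance fixes the prior on the intercept and variance. Among scale mixtures of normals, null predictive matching then fixes the matrix $\bS^{-1}$.

In a generalized linear model (GLM) the information matrix depends on the parameters, so it is unclear what should replace $\bS$. The information has been evaluated under the null model \citep{Copas1983,Bove2011,Held2015} and at the maximum likelihood estimate (MLE) \citep{Wang2007,LiClyde2018}, and other priors have been built from imaginary data \citep{Fouskakis2018,Porwal2021}. \citet{LiClyde2018} asked whether the criteria of \citeauthor{Bayarri2012} can settle the choice. They verified several of them for a family of integrated Laplace approximations, called CHIC, with a fixed number of predictors and finite MLEs. Competing proposals pass similar checks, because the two criteria that are decisive in the linear model have had little to act on. Binary responses carry no location-scale group, and null predictive matching has been obtained only for samples of size one \citep{LiClyde2018,Fouskakis2018}.

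We use a group that acts on the predictors. Every proposal above gives the same answer for two designs with the same column space, a property that \citet[Proposition 2]{LiClyde2018} emphasize. We take normally distributed predictors as the reference case and ask which procedures with this invariance are best. The answer has four parts.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item Invariance determines the prior, up to a distribution for the mean and variance of the linear predictor. The prior has the geometry of $\bS$ for every family and link, with no information weights (Theorem~\ref{thm:inv}).
\item No invariant prior improves on the expected log marginal likelihood of the resulting mixture of $g$-priors by more than $\log n+O(1)$, in any dimension (Theorem~\ref{thm:regret}).
\item When $p/n\to\kappa\in(0,1)$, its posterior for each linear predictor merges with the true conditional distribution given the invariant data. It therefore does asymptotically at least as well as every invariant rule, at every non-null parameter value (Theorem~\ref{thm:post}).
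\item For logistic and probit regression, the exact Bayes factor and the predictive distribution have explicit limits, governed by one scalar equation (Theorem~\ref{thm:limit}).
\end{enumerate}

The link between Haar priors and maximal invariants is classical \citep{Eaton1989,BPV1998}. In the linear model, our group is the one that reduces the data to $R^2$. \citet{Candes2020} and \citet{Zhao2022} used the same symmetry to extend results on the logistic MLE \citep{Sur2019} to correlated predictors; we apply it to all invariant procedures at once. \citet{Barbier2019} found Bayes-optimal errors in high-dimensional GLMs with independent predictors and a known prior, and \citet{Saenz2026} studied posterior marginals of coefficients by leaving out one variable. In our setting the coefficients are fixed, and their magnitude and the covariance of the predictors are unknown. The limit in Theorem~\ref{thm:limit} is of the kind predicted by \citet{Kabashima2008} with the replica method, for a design with orthonormal columns. \citet{Maillard2020} proved such formulas for certain products of Gaussian matrices, and we know of no earlier proof for the present case. Our proof uses the cavity method \citep{Talagrand2011,Reeves2019}.

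Section~\ref{sec:inv} derives the prior and Section~\ref{sec:mix} establishes its optimality. Section~\ref{sec:des} returns to the other desiderata. Section~\ref{sec:ex} evaluates the limit in an example and compares the exact Bayes factor with CHIC, and Section~\ref{sec:concl} discusses the scope of the results. Proofs are in the Appendix.

\section{Invariant Priors in Generalized Linear Models}\label{sec:inv}

Let $Y_1,\dots,Y_n$ be independent with densities $f(y\mid\eta_i)$, where
\[
\etab=\one_n\alpha+\X\bbeta
\]
and any dispersion parameter is known. We consider one model at a time. Unless stated otherwise it has $p$ predictors, with $1\le p\le n-1$, and $[\one_n,\X]$ has full column rank. Write $V$ for the column space of this matrix, $V^c$ for the vectors in $V$ orthogonal to $\one_n$, and $\Proj_V$ for the Euclidean projection onto $V$. Let $\bS=\X^T(\I_n-\Proj_{\one_n})\X$.

\subsection{Invariance}

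An inference about $\etab$ or $\Y$ is \emph{invariant} if it is unchanged when $\X$ is replaced by $\X\mathbf{A}+\one_n\mathbf{d}^T$, for any nonsingular $\mathbf A$ and any $\mathbf d$. Equivalently, it depends on the data only through $(\Y,V)$. Fitted values from the MLE, from Jeffreys-penalized likelihood and from the shrinkage of \citet{Copas1983} are invariant. So are AIC, BIC and all the Bayes factors for GLMs mentioned above.

We say that the \emph{predictors are normal} if the rows of $\X$ are independent $\N(\bmu,\bSig)$ vectors with $\bSig$ nonsingular. The affine group then acts on $(\bmu,\bSig,\alpha,\bbeta)$, and its orbits are indexed by
\[
\omega=(a,\gamma),\qquad a=\alpha+\bmu^T\bbeta,\qquad \gamma^2=\bbeta^T\bSig\bbeta .
\]
These are the population mean and variance of the linear predictor. The null model is $\gamma=0$.

\subsection{The Prior Determined by Invariance}

For any design, let $\Pi_\omega$ be the distribution on $V$ of
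\begin{equation}\label{eq:prior}
\etab=\Big(a+\frac{\gamma Z}{\sqrt n}\Big)\one_n+\gamma R\,\bU ,
\end{equation}
where $Z\sim\N(0,1)$, $R^2\sim\chi^2_{n-1}$ and $\bU$ is uniform on the unit sphere of $V^c$, all independent. The implied prior on $\bbeta$ has contours $\bbeta^T\bS\bbeta=\text{constant}$. Let
\[
m_\omega(\y\mid V)=\int\prod_{i=1}^n f(y_i\mid\eta_i)\,\Pi_\omega(d\etab)
\]
be the marginal likelihood, and let $\pi_\omega$ be the posterior of $\etab$. For a distribution $\Lambda$ of $\omega$, put $\Pi_\Lambda=\int\Pi_\omega\,\Lambda(d\omega)$, with marginal likelihood $m_\Lambda$ and posterior $\pi_\Lambda$.

\begin{theorem}\label{thm:inv}
Suppose that the predictors are normal. The following hold for every $f$.
\begin{enumerate}[label=(\arabic*)]
\item For each fixed $(\bmu,\bSig,\alpha,\bbeta)$, the space $V$ is uniformly distributed over the $(p+1)$-dimensional subspaces containing $\one_n$, and $\etab\mid V\sim\Pi_\omega$. Hence $m_\omega$ is the sampling density of $\Y$ given $V$, and $\pi_\omega$ is the sampling distribution of $\etab$ given $(\Y,V)$.
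\item Under any proper prior on $(\bmu,\bSig,\alpha,\bbeta)$ we have $\etab\mid V\sim\Pi_\Lambda$, where $\Lambda$ is the induced distribution of $\omega$. For any nonnegative loss depending on $\etab$ and the action, a Bayes rule under $\Pi_\Lambda$ has the smallest Bayes risk among invariant rules.
\item Let $\omega\sim\Lambda$, and give each orbit the right Haar prior: $(\bmu,\bSig)$ has density $|\bSig|^{-(p+1)/2}$, and $\bSig^{1/2}\bbeta$ is uniform on the sphere of radius $\gamma$. Then $\etab\mid\X\sim\Pi_\Lambda$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:inv}. Part (3) is the group invariance criterion of \citet{Bayarri2012}, applied to the joint model for $(\X,\Y)$. Part (2) reaches the same prior without an improper measure: whatever one believes about $\bbeta$, a commitment to invariant inference leads to some $\Pi_\Lambda$. Part (1) involves no prior at all, and it is the source of the frequentist guarantees below.

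The uniform distribution of $V$ has full support. Consequently, a rule that assigns priors continuously in $V$, and agrees with $\Pi_\Lambda$ almost surely for normal predictors, equals $\Pi_\Lambda$ for every design.

\section{Optimality of Mixtures of $g$-Priors}\label{sec:mix}

\subsection{The Prior on $g$}

Mixtures of $g$-priors arise when $\bbeta\mid\bSig,\tau\sim\N(\zero,\tau\bSig^{-1})$.

\begin{proposition}\label{prop:g}
Suppose that $\gamma^2=\tau\chi^2_p$ under $\Lambda$, with independent factors. Then under $\Pi_\Lambda$,
\[
\bbeta\mid g\sim\N(\zero,g\,\bS^{-1}),\qquad g=\tau R^2,\qquad R^2\sim\chi^2_{n-1}.
\]
If $\tau=1/(p\chi^2_1)$, then $u=1/(1+g)$ has density proportional to
\begin{equation}\label{eq:tcch}
u^{-1/2}(1-u)^{(n-3)/2}\,[\,p+(1-p)u\,]^{-n/2},\qquad 0<u<1 .
\end{equation}
\end{proposition}

In the notation of \citet{LiClyde2018}, \eqref{eq:tcch} is the $\text{tCCH}(\frac12,\frac{n-1}2,\frac n2,0,1,p)$ distribution. It corresponds to a Cauchy prior on $\bSig^{1/2}\bbeta$, scaled so that $\gamma^2\sim F_{p,1}$. The density of $\gamma$ is then bounded below on compact subsets of $(0,\infty)$, uniformly in $p$.

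For binary regression with $P(Y_i=1\mid\eta_i)=F(\eta_i)$, the population prevalence is
\[
\vartheta(\omega)=\E F(a+\gamma\xi),\qquad \xi\sim\N(0,1).
\]
Following the marginal parameterization of \citet{Heagerty1999}, we specify the intercept through $\vartheta$. The \emph{default prior} takes $\gamma^2\sim F_{p,1}$ and, independently, $\vartheta$ uniform on $(0,1)$. Under the null model it also takes the success probability to be uniform.

\subsection{Marginal Likelihoods}

In the rest of this section the predictors are normal and the true parameter has $\gamma>0$. By Theorem~\ref{thm:inv}, the sampling distribution $P_\omega$ of $(V,\etab,\Y)$ depends only on $\omega$. All statements are therefore uniform over $\bmu$, $\bSig$ and the direction of $\bbeta$.

\begin{theorem}\label{thm:regret}
Suppose that $\Lambda$ has density at least $\lambda>0$ on the rectangle $|a'-a|\le\gamma/\sqrt n$, $0\le\gamma'-\gamma\le\gamma/\sqrt n$. Then for every $f$, every $p\le n-1$ and every conditional probability density $m'(\y\mid V)$,
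\[
\E_\omega\log\frac{m'(\Y\mid V)}{m_\Lambda(\Y\mid V)}\le\log n+\frac32-\log(2\lambda\gamma^2).
\]
\end{theorem}

The proof is in Appendix~\ref{app:regret}. The competitor $m'$ may come from any proper invariant prior, including one chosen with knowledge of $\omega$. \citet{Bayarri2012} warned that a small error in the scale of a prior changes a Bayes factor by a factor exponential in $p$. Theorem~\ref{thm:regret} shows that one prior avoids such a loss at every $\omega$ with $\gamma>0$. It also supports scaling $g$ as $n/p$, as their robust prior does, since this keeps $\lambda$ away from zero as $p$ grows.

\subsection{Posterior Distributions}

We now let the dimension grow, under the following conditions.
\begin{description}[itemsep=0pt]
\item[(A)] $p/n\to\kappa\in(0,1)$, and $\omega$ is fixed with $\gamma>0$. We write $\delta=1-\kappa$.
\item[(B)] $\Lambda$ has a density, which may depend on $n$ and $p$ but is bounded below by a positive constant on a fixed neighborhood of $\omega$.
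\item[(C)] $f(y\mid\eta)$ is positive and log-concave in $\eta$. For some $y_0$, the function $G(\eta)=P(Y>y_0\mid\eta)$ is continuous and strictly increasing from $0$ to $1$.
\end{description}
The default prior satisfies (B) at every $\omega$ with $\gamma>0$. Condition (C) covers binomial regression with logit, probit or complementary log-log link, and Poisson and gamma regression with log link.

For distributions on $\bbR$, let $d$ be the Wasserstein distance with cost $\min(|x-x'|,1)$, which metrizes weak convergence. A superscript $i$ denotes the marginal distribution of $\eta_i$.

\begin{theorem}\label{thm:post}
Under (A)--(C), $\E_\omega\,d(\pi^i_\Lambda,\pi^i_\omega)\to0$ for each $i$. Consequently, for any loss that is bounded and is Lipschitz in $\eta_i$ uniformly in the action, the frequentist risk of the Bayes rule under $\Pi_\Lambda$ exceeds the infimum of the risks of all invariant rules by $o(1)$.
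\end{theorem}

The proof is in Appendix~\ref{app:post}. The comparison is made at the true parameter, with no averaging over a prior, and the competitors may know $\omega$. In particular, no choice of information weights, shrinkage factor or invariant penalty gives a lower limiting risk.

\subsection{Bayes Factors and Prediction}\label{sec:limit}

Let the response be binary, with logit or probit link $F$. Let $m_0$ be the marginal likelihood of the null model when the success probability has a fixed prior $\Lambda_0$ with support $[0,1]$, and put $\BF=m_\Lambda(\Y\mid V)/m_0(\Y)$.

The limits are expressed through a problem with one observation:
\[
\xi\sim\N(0,1),\qquad P(Y=1\mid\xi)=F(a+\gamma\xi),\qquad W_r=\sqrt r\,\xi+Z,
\]
where $Z\sim\N(0,1)$ is independent of $(\xi,Y)$. Let $I(Y;W_r)$ be the mutual information and let $\mmse(r)=\E\,\Var(\xi\mid W_r,Y)$.

\begin{theorem}\label{thm:limit}
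For logistic or probit regression under (A) and (B), the equation
\begin{equation}\label{eq:fixed}
\mmse(r)=\frac{\delta}{\delta+r}
\end{equation}
has a unique solution $r^*\ge0$. It is positive, and the following hold under $P_\omega$.
\begin{enumerate}[label=(\arabic*)]
\item The exact Bayes factor satisfies
\begin{equation}\label{eq:BF}
\frac1n\log\BF\convp\max_{r\ge0}\Big\{I(Y;W_r)-\frac12\log(1+r)+\frac\delta2\log\Big(1+\frac r\delta\Big)\Big\}.
\end{equation}
The maximum is positive and is attained at $r^*$.
\item Regard row $n$ as a new case, and let $D=(V,Y_1,\dots,Y_{n-1})$. There are functions $T_n$ of $D$ and $\omega$, with $T_n\convd\N(0,r^*/(1+r^*))$, such that the posterior of $\eta_n$ given $D$ under $\Pi_\Lambda$ and the sampling distribution of $\eta_n$ given $D$ are both at distance $o_P(1)$ from
\[
\N\Big(a+\gamma T_n,\ \frac{\gamma^2}{1+r^*}\Big).
\]
\end{enumerate}
\end{theorem}

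The proof is in Appendix~\ref{app:limit}. By part (2), equal-tailed credible intervals for $F(\eta_n)$ have their nominal frequentist coverage in the limit. The predictive probability $\hat q$ of $Y_n=1$ satisfies $\E_\omega|\hat q-P_\omega(Y_n=1\mid D)|\to0$. It is thus asymptotically calibrated, which was the aim of the shrinkage of \citet{Copas1983}, and it has the smallest limiting Brier score of any invariant prediction. Note that the predictors of the new case are included in $\X$ when the prior is formed.

The theorem covers every $\kappa<1$. Above a threshold that is at most $1/2$, logistic data are separated with probability tending to one \citep{Candes2020}, and priors based on the MLE are undefined.

\section{The Remaining Desiderata}\label{sec:des}

\subsection{Predictive Matching}

Null predictive matching, in the form that identifies $\bS$ in the linear model \citep[Result 3]{Bayarri2012}, requires a Bayes factor of one for all data when $n=p+1$.

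\begin{proposition}\label{prop:match}
\leavevmode
\begin{enumerate}[label=(\arabic*)]
\item In binary regression with any link, suppose that $\vartheta(\omega)$ has distribution $\Lambda_0$ under $\Lambda$. Then $\BF=1$ for all data whenever $V=\bbR^n$. Moreover, if the predictors are normal and independent of $\Y$, then $\E(\BF\mid\Y)=1$ for all $n\ge2$ and $p\ge1$.
\item Let $f(y\mid\eta)=h(y)\exp\{y\theta(\eta)-b(\theta(\eta))\}$, with $\theta$ one-to-one and $h$ positive at three distinct points $y-\Delta$, $y$, $y+\Delta$. Let $n\ge2$. Suppose that a prior on $\etab$ and a prior under the null model, proper or not, have the same marginal likelihood for all data, and that it is finite at $(y,\dots,y)$. Then the first prior is concentrated on the null model.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:match}. The default prior satisfies the condition in part (1). Part (2) applies to Poisson regression, to binomial regression with at least two trials, and to normal, gamma and inverse Gaussian regression with known dispersion. Among these standard families, the criterion can be met exactly when the response is binary.

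Part (1) extends to binary regression the unit Bayes factors that \citet{Berger2016} and \citet{LiClyde2018} obtained for linear models with $p\ge n$. It also gives a finite-sample guarantee for variable selection. Under the null model with normal predictors, any fixed weighted average of the Bayes factors of all submodels exceeds $t$ with probability at most $1/t$. This holds for every prevalence and any number of candidate predictors.

\subsection{Propriety and Consistency}

The default prior for logistic or probit regression is proper and invariant by construction. Information consistency is vacuous because the sample space is finite.

Now fix $p$ and take any designs for which $\bS/n$ has a positive definite limit. By \eqref{eq:prior}, the prior on the centered intercept and $\bbeta$ converges to a proper distribution under which $\bbeta$ is multivariate Cauchy. This is intrinsic consistency. The prior density is an average of $\N(\zero,g\bS^{-1})$ densities, each multiplied by the intercept density $x\mapsto\E F'(x+\gamma\sqrt{1+1/n}\,\xi)$ with $\gamma^2=\bbeta^T\bS\bbeta/R^2$. For large $n$ it is uniformly bounded above, because $\E(g/n)^{-p/2}$ is bounded. It is uniformly bounded below on compact sets, as one sees by restricting $\tau$ and $R^2/n$ to $[1/2,2]$. The usual BIC argument \citep{Schwarz1978} therefore applies and gives selection consistency under its standard regularity conditions.

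\section{Examples}\label{sec:ex}

\subsection{The Accuracy of the Best Invariant Prediction}

Let $\rho^2$ be the squared correlation of $\xi$ and $Y$, and let $J$ be $\gamma^2$ times the Fisher information for $\eta$, averaged over $\eta=a+\gamma\xi$. The Cram\'er--Rao inequality and linear estimation given $Y$, each followed by Jensen's inequality, give
\[
\frac1{1+r+J}\le\mmse(r)\le\frac1{r+1/(1-\rho^2)} .
\]
Substitution in \eqref{eq:fixed} yields
\[
\frac{1-\kappa}{\kappa}\cdot\frac{\rho^2}{1-\rho^2}\ \le\ r^*\ \le\ \frac{1-\kappa}{\kappa}\cdot J .
\]
For logistic regression with $a=0$ and $\gamma=1$, we have $J\approx0.2066$ and $\rho=2J$. Then $\kappa r^*/(1-\kappa)$ lies between $0.205$ and $0.207$ for every $\kappa$. The best attainable accuracy changes gradually across the threshold at which the MLE ceases to exist.

\subsection{Comparison with the Integrated Laplace Approximation}

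The approximate Bayes factor of \citet{LiClyde2018} is
\[
\textsf{CHIC}=e^{z/2}\,(\mathcal J_0/\mathcal J)^{1/2}\int u^{p/2}e^{-uQ/2}\,P(du),
\]
where $z$ and $Q$ are the deviance and Wald statistics and $P$ is the prior of $u=1/(1+g)$. Here $\mathcal J_0$ and $\mathcal J$ are the observed informations for the intercept under the null and fitted models. By Proposition~\ref{prop:match}, the default Bayes factor is bounded in probability under the null model with normal predictors. CHIC need not be.

\begin{proposition}\label{prop:chic}
In logistic regression, let the $Y_i$ be independent Bernoulli$(1/2)$ variables, and take any fixed designs with $p^2/(n\log n)\to\infty$. Give $g$ the hyper-$g$ or hyper-$g/n$ prior. With probability tending to one, either the MLE does not exist or $\log\emph{\textsf{CHIC}}\ge p^2/(9n)$.
\end{proposition}

The proof is in Appendix~\ref{app:chic}. In one simulation of \citet{LiClyde2018}, with $n=500$ and five active predictors out of 100, the hyper-$g/n$ criterion selected 99 predictors on average. They attributed this to the prior on models. Proposition~\ref{prop:chic} does not cover that setting, but it suggests that the approximation contributes as well.

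\section{Conclusion}\label{sec:concl}

Applied to the predictors, the invariance criterion selects a prior for GLMs with Zellner's geometry. The family and link enter only through the prior on two scalars. Predictive matching says how to specify the first of these for binary responses, and any density satisfying (B) gives the same limiting inference. For normal predictors, this prior is optimal for marginal likelihood, estimation and prediction, in the senses of Theorems~\ref{thm:regret}--\ref{thm:limit}.

Three limitations should be kept in mind. First, the optimality theorems assume normal predictors, although the prior, its unit Bayes factors and its fixed-$p$ consistency do not. Second, the comparison is with invariant procedures. Ridge regression and the lasso use the coordinate system and can do better when it is informative; in Bayesian variable selection that role belongs to the prior on models. Third, the theorems concern correctly specified models. With normal predictors every submodel of a probit regression is again a probit regression, so they apply to any sequence of submodels that meets their conditions. We have not treated logistic models that omit active predictors.

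\appendix
\section{Auxiliary Results and Proofs}

\subsection{Standard Facts}

Let $\nu$ have density proportional to $e^{-\Phi}$ on a Euclidean space, where $\Phi(\bv)-\|\bv\|^2/(2s)$ is convex. Let $\mathcal W_2$ be the quadratic Wasserstein distance.

\begin{description}
\item[(F1)] $\Var_\nu(h)\le s\int\|\nabla h\|^2d\nu$ \citep{Bakry2014}. Hence $\Cov(\nu)\preceq s\I$, and a 1-Lipschitz function has fourth central moment at most $5s^2$. If $\nabla^2\Phi$ exists and is bounded, then $\Cov(\nu)\succeq(\int\nabla^2\Phi\,d\nu)^{-1}$ by the Cram\'er--Rao inequality.

\item[(F2)] $\mathcal W_2^2(\nu',\nu)\le2s\,\KL(\nu'\|\nu)$ for every $\nu'$. If $d\nu'/d\nu$ is smooth, then $2s\,\KL(\nu'\|\nu)\le s^2\int\|\nabla\log(d\nu'/d\nu)\|^2d\nu'$ \citep{Otto2000,Bakry2014}.

\item[(F3)] Let $\xi$ have finite moments of all orders, and let $W_r=\sqrt r\xi+Z$ with $Z\sim\N(0,1)$ independent of $\xi$. Then \citep{Guo2005,Guo2011}
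\[
\frac{d}{dr}I(\xi;W_r)=\frac12\E\,\Var(\xi\mid W_r),\qquad \frac d{dr}\E\,\Var(\xi\mid W_r)=-\E[\Var(\xi\mid W_r)^2].
\]
\end{description}
For the logit and probit links, $0\le-\partial_\eta^2\log f(y\mid\eta)\le1$ and $F$ is 1-Lipschitz.

\subsection{Proofs of Theorem~\ref{thm:inv} and Proposition~\ref{prop:g}}\label{app:inv}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
(1) An affine recoding, which changes neither $V$ nor $\etab$, makes the entries of $\X$ independent $\N(0,1)$ and makes $\etab=a\one_n+\gamma\bxi$, where $\bxi$ is the first column. Write $\bxi=Z\one_n/\sqrt n+R\bU$, with $R>0$ and $\bU$ a unit vector orthogonal to $\one_n$. Then $Z\sim\N(0,1)$ and $R^2\sim\chi^2_{n-1}$, and $Z$, $R$, $\bU$ and the other columns are independent. The space $V$ is spanned by $\one_n$, $\bU$ and the other columns, so $(Z,R)$ is independent of $(\bU,V)$.

The distribution of $(\bU,V)$ is invariant under the orthogonal maps that fix $\one_n$. This compact group is transitive on pairs consisting of a space $V$ and a unit vector in $V^c$, so there is only one invariant distribution. Under it $V$ is uniform and $\bU\mid V$ is uniform on the sphere of $V^c$. This gives \eqref{eq:prior}. The remaining claims hold because $\Y$ depends on $\X$ only through $\etab$.

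(2) By (1), $V$ is independent of the parameters, so $\etab\mid V\sim\Pi_\Lambda$ and $\etab\mid\Y,V\sim\pi_\Lambda$. Invariant rules are functions of $(\Y,V)$, so the Bayes risk is minimized by minimizing the expected loss under $\pi_\Lambda$.

(3) The matrix $\X$ carries no information about $\omega$. Given $\X$, we have $\bSig^{-1}=\bS^{-1/2}\bOm\,\bS^{-1/2}$ with $\bOm\sim\text{Wishart}_p(n-1,\I_p)$, and $\bmu\mid\bSig\sim\N(\bar\x,\bSig/n)$. The law of $\bbeta$ given $\bSig$ does not depend on the choice of square root. We may therefore write $\bbeta=\gamma\bS^{-1/2}\bOm^{1/2}\mathbf u$, with $\mathbf u$ an independent uniform unit vector. The vector $\bOm^{1/2}\mathbf u$ is spherically symmetric, with squared length $\mathbf u^T\bOm\mathbf u\sim\chi^2_{n-1}$. Also $(\I_n-\Proj_{\one_n})\X\bS^{-1/2}$ is an isometry onto $V^c$. Hence the centered part of $\etab$ is distributed as $\gamma R\bU$. Finally, the average of the $\eta_i$ is $a+\bbeta^T(\bar\x-\bmu)$, which is $\N(a,\gamma^2/n)$ given $(\bSig,\bbeta)$.
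\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:g}]
The centered part of \eqref{eq:prior} is $\sqrt\tau R\,(\chi_p\bU)$, and $\chi_p\bU\sim\N(\zero,\Proj_{V^c})$ independently of $(\tau,R)$. This is the first claim. If $\tau=1/(p\chi_1^2)$, then $pg$ is a ratio of independent $\chi^2_{n-1}$ and $\chi^2_1$ variables. So $g$ has density proportional to $g^{(n-3)/2}(1+pg)^{-n/2}$, and the substitution $g=(1-u)/u$ gives \eqref{eq:tcch}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

\begin{proof}
By Theorem~\ref{thm:inv} and Jensen's inequality, $\E_\omega\log(m'/m_\omega)\le0$. We bound $\E_\omega\log(m_\omega/m_\Lambda)$ by a prior mass argument, as in \citet{Clarke1990}.

Under $P_{\omega'}$ with $\gamma'>0$, the $\eta_i$ are independent $\N(a',\gamma'^2)$. The space $V$ is spanned by $\one_n$, $\etab$ and $p-1$ independent standard normal vectors. Thus the law of $(\Y,V)$ given $\etab$ does not depend on $\omega'$. For $\omega'$ in the stated rectangle $B$, and $x=\gamma'/\gamma$, the data processing inequality gives
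\[
\E_\omega\log\frac{m_\omega}{m_{\omega'}}\le n\Big\{\frac{(a-a')^2}{2\gamma'^2}+\log x+\frac1{2x^2}-\frac12\Big\}\le\frac12+n(x-1)^2\le\frac32 .
\]
Since $m_\Lambda\ge\int_Bm_{\omega'}\Lambda(d\omega')$, Jensen's inequality gives $\E_\omega\log(m_\omega/m_\Lambda)\le3/2-\log\Lambda(B)$. Finally, $\Lambda(B)\ge2\lambda\gamma^2/n$.
\end{proof}

The negative part of $\log(m_\omega/m_\Lambda)$ has expectation at most $\E_\omega(m_\Lambda/m_\omega)\le1$. Under (B) we therefore have
\begin{equation}\label{eq:logn}
\E_\omega\,|\log(m_\omega/m_\Lambda)|=O(\log n).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:post}}\label{app:post}

The prior $\Pi_\omega$ is not log-concave, so we compare it with an ordinary $g$-prior. Put $s=(n-1)/p$, which tends to $1/\kappa$, and let
\[
\tilde\Pi_\omega=\N(a\one_n,\ \gamma^2s\,\Proj_V).
\]
Denote its marginal likelihood by $\tilde m_\omega$ and its posterior by $\tilde\pi_\omega$. By (C), facts (F1) and (F2) apply to $\tilde\pi_\omega$ on $V$, with constant $\gamma^2s$.

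\begin{lemma}\label{lem:dom}
$\Pi_\omega\le2s\,\tilde\Pi_\omega$ for every $\omega$ with $\gamma>0$.
\end{lemma}

\begin{proof}
Let $\bxi=(\etab-a\one_n)/\gamma$. Under both priors, the component of $\bxi$ along $\one_n$, the length of its centered part and the direction of that part are independent, and the direction is uniform. The first component is $\N(0,1)$ under $\Pi_\omega$ and $\N(0,s)$ under $\tilde\Pi_\omega$, so its density ratio is at most $\sqrt s$.

The squared length divided by $n-1$ is distributed as $\chi^2_N/N$, with $N=n-1$ and $N=p$ respectively. This distribution has density $c_Nx^{-1}(xe^{1-x})^{N/2}$. By Stirling's formula, $c_N\sqrt{4\pi/N}\in[e^{-1/6},1]$. Since $xe^{1-x}\le1$, the density ratio is at most $e^{1/6}\sqrt s$.
\end{proof}

\begin{lemma}\label{lem:conc}
Under (A)--(C), $\Lambda(\mathcal U^c\mid\Y,V)\convp0$ under $P_\omega$ for every neighborhood $\mathcal U$ of $\omega$.
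\end{lemma}

\begin{proof}
We construct a test and follow \citet{Schwartz1965}. Let $b_i=\one_{\{Y_i>y_0\}}$. For $\omega'=(a',\gamma')$ put
\[
\vartheta'=\E\,G(a'+\gamma'\xi),\qquad c'=\E\,\xi G(a'+\gamma'\xi)\ge0 .
\]
Use the representation in the proof of Theorem~\ref{thm:inv}(1), under $P_{\omega'}$. Given $(\bxi,\Y)$, the space $V^c$ is the sum of the line through $\bU$ and a uniform $(p-1)$-dimensional subspace of $\{\one_n,\bU\}^\perp$. Hence
\[
\|\Proj_{V^c}\bb\|^2=(\bU^T\bb)^2+B_n\{n\bar b(1-\bar b)-(\bU^T\bb)^2\},\qquad B_n\sim\text{Beta}\Big(\frac{p-1}2,\frac{n-1-p}2\Big).
\]
Here $\bU^T\bb/\sqrt n$ is the sample covariance of $\bb$ and $\bxi$, divided by the sample standard deviation of $\bxi$. The pairs $(b_i,\xi_i)$ are independent and identically distributed, with $b_i\in\{0,1\}$ and $\xi_i\sim\N(0,1)$. So $B_n$ and the averages of $b_i$, $b_i\xi_i$, $\xi_i$ and $\xi_i^2$ satisfy exponential tail bounds that are uniform in $\omega'$. Put
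\[
\hat\psi=(\bar b,\ \|\Proj_{V^c}\bb\|^2/n),\qquad\psi(\omega')=(\vartheta',\ \kappa\vartheta'(1-\vartheta')+\delta c'^2).
\]
For each $\epsilon>0$ there is then a constant $C$ with
\begin{equation}\label{eq:test}
\sup_{\omega'}P_{\omega'}\{\|\hat\psi-\psi(\omega')\|>\epsilon\}\le Ce^{-n/C}.
\end{equation}

We claim that $\psi(\omega_j)\to\psi(\omega)$ implies $\omega_j\to\omega$. Otherwise, along a subsequence, $G(a_j+\gamma_jx)$ converges for almost every $x$ to a function $h(x)$ of one of two kinds. Either $h(x)=G(a'+\gamma'x)$ with $\omega'\ne\omega$, or $h(x)=\one_{\{x>x_0\}}$ with $x_0\in[-\infty,\infty]$. In both cases $h(x)-G(a+\gamma x)$ is nonzero almost everywhere and changes sign at most once. Its product with some affine function is thus positive almost everywhere. But $\psi$ determines $(\vartheta',c')$, so this difference is orthogonal to $1$ and $x$ under $\N(0,1)$, a contradiction.

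We can therefore choose $\epsilon$ with $\|\psi(\omega')-\psi(\omega)\|>2\epsilon$ for all $\omega'\notin\mathcal U$. Let $\mathcal E=\{\|\hat\psi-\psi(\omega)\|\le\epsilon\}$. By \eqref{eq:test}, $P_\omega(\mathcal E)\to1$ and
\[
\E_\omega\Big[\one_{\mathcal E}\int_{\mathcal U^c}\frac{m_{\omega'}}{m_\omega}\,\Lambda(d\omega')\Big]=\int_{\mathcal U^c}P_{\omega'}(\mathcal E)\,\Lambda(d\omega')\le Ce^{-n/C}.
\]
The posterior probability of $\mathcal U^c$ is the inner integral multiplied by $m_\omega/m_\Lambda$, and this factor is $e^{o_P(n)}$ by \eqref{eq:logn}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
By Lemma~\ref{lem:dom}, $d\pi_{\omega'}/d\tilde\pi_{\omega'}\le2s\,\tilde m_{\omega'}/m_{\omega'}$. Put $\tilde m_\Lambda=\int\tilde m_{\omega'}\Lambda(d\omega')$. Jensen's inequality gives
\begin{equation}\label{eq:KLavg}
\int\KL(\pi_{\omega'}\|\tilde\pi_{\omega'})\,\Lambda(d\omega'\mid\Y,V)\le\log(2s\,\tilde m_\Lambda/m_\Lambda).
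\end{equation}
By Theorem~\ref{thm:regret}, the right side has expectation $O(\log n)$. In the same way $\E_\omega\KL(\pi_\omega\|\tilde\pi_\omega)\le\log(2s)$, so (F2) gives
\begin{equation}\label{eq:oracle}
\E_\omega\mathcal W_2^2(\pi_\omega,\tilde\pi_\omega)=O(1).
\end{equation}
Since $\E_\omega\int\|\etab-a\one_n\|^2d\pi_\omega=n\gamma^2$, it follows that $K_n^2=n^{-1}\int\|\etab-a\one_n\|^2d\tilde\pi_\omega$ has bounded expectation.

The likelihood cancels in the ratio of $\tilde\pi_\omega$ to $\tilde\pi_{\omega'}$, and
\[
\gamma'^2s\,\nabla\log\frac{d\tilde\pi_\omega}{d\tilde\pi_{\omega'}}=\Big(1-\frac{\gamma'^2}{\gamma^2}\Big)(\etab-a\one_n)+(a-a')\one_n .
\]
By (F2),
\begin{equation}\label{eq:hyper}
n^{-1/2}\,\mathcal W_2(\tilde\pi_\omega,\tilde\pi_{\omega'})\le|1-\gamma'^2/\gamma^2|\,K_n+|a-a'| .
\end{equation}

For any two distributions on $\bbR^n$, the average $d$-distance between their marginals is at most $n^{-1/2}\mathcal W_2$. The distance $d$ is also convex and bounded by one. Let $\mathcal U=\{|a-a'|\le\epsilon,\ |1-\gamma'^2/\gamma^2|\le\epsilon\}$ with $\epsilon<1$. Then
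\[
\frac1n\sum_id(\pi^i_\Lambda,\tilde\pi^i_\omega)\le\Lambda(\mathcal U^c\mid\Y,V)+\frac1{\sqrt n}\int_{\mathcal U}\{\mathcal W_2(\pi_{\omega'},\tilde\pi_{\omega'})+\mathcal W_2(\tilde\pi_{\omega'},\tilde\pi_\omega)\}\,\Lambda(d\omega'\mid\Y,V).
\]
By Lemma~\ref{lem:conc}, (F2), \eqref{eq:KLavg} and \eqref{eq:hyper}, the right side has expectation at most $o(1)+\epsilon(1+\E_\omega K_n)$. Now $\epsilon$ is arbitrary and the rows are exchangeable. Together with \eqref{eq:oracle}, this gives
\begin{equation}\label{eq:three}
\E_\omega\,d(\pi^i_\Lambda,\tilde\pi^i_\omega)\to0,\qquad \E_\omega\,d(\pi^i_\omega,\tilde\pi^i_\omega)\to0,
\end{equation}
which proves the first claim.

For the second claim, rescale the loss so that it is 1-Lipschitz with values in $[0,1]$. The expected losses of any action under $\pi_\Lambda^i$ and $\pi_\omega^i$ differ by at most $d(\pi^i_\Lambda,\pi^i_\omega)$. By Theorem~\ref{thm:inv}(1), the risk of an invariant rule is the mean of its expected loss under $\pi_\omega^i$. The excess risk is therefore at most $2\E_\omega d(\pi^i_\Lambda,\pi^i_\omega)$.
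\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

We reveal the responses one at a time, so we need a version of \eqref{eq:fixed} in which a fraction $t\in[0,1]$ of them is observed. Define
\[
v_t(r)=t\,\mmse(r)+\frac{1-t}{1+r},\qquad
\Psi_t(r)=t\,I(Y;W_r)-\frac12\log(1+r)+\frac\delta2\log\Big(1+\frac r\delta\Big).
\]

\begin{lemma}\label{lem:scalar}
The equation $v_t(r)=\delta/(\delta+r)$ has a unique solution $r_t\ge0$, which maximizes $\Psi_t$. Moreover $r_1>0$ and $\int_0^1I(Y;W_{r_t})\,dt=\Psi_1(r_1)>0$.
\end{lemma}

\begin{proof}
By (F1), $(1+r+\gamma^2)^{-1}\le\Var(\xi\mid W_r,Y)\le(1+r)^{-1}$. Applying (F3) conditionally on $Y$ gives $\mmse'(r)\ge-\mmse(r)/(1+r)$. Thus $(1+r)v_t(r)$ is positive and nondecreasing, with limit one. Since $\delta<1$, the function $(\delta+r)v_t(r)$ increases strictly from $\delta v_t(0)\le\delta$ to $1$. This proves existence and uniqueness. Clearly $r_0=0$. Also $r_1>0$, because $\Cov(\xi,Y)>0$ implies $\mmse(0)<1$.

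We have $I(Y;W_r)=I(\xi;W_r)-I(\xi;W_r\mid Y)$. By (F3), $2\Psi_t'(r)=\delta/(\delta+r)-v_t(r)$, which is positive before $r_t$ and negative after it. In particular $\Psi_1(r_1)>\Psi_1(0)=0$. The function $t\mapsto\max_r\Psi_t(r)$ is convex and Lipschitz, vanishes at $0$, and has subgradient $I(Y;W_{r_t})$ at $t$. Integration completes the proof.
\end{proof}

Let $\tilde P$ be the joint distribution in which $V$ is uniform, $\etab\mid V\sim\tilde\Pi_\omega$, and $\Y$ is generated from $\etab$. By Lemma~\ref{lem:dom},
\begin{equation}\label{eq:contig}
P_\omega\le2s\,\tilde P .
\end{equation}
Write $\bxi=(\etab-a\one_n)/\gamma$, and let $H$ denote entropy. For a proper subset $A$ of the rows and $i\notin A$, let $q_{i,A}$ be the $\tilde P$-probability of the realized value of $Y_i$ given $(V,\Y_A)$. Put
\[
L_A=\frac1{n-|A|}\sum_{i\notin A}\log q_{i,A}.
\]

\begin{lemma}\label{lem:cavity}
Let $A\subset\{1,\dots,n-1\}$ be nonrandom, with $|A|/n\to t\in[0,1]$. The following hold under $\tilde P$.
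\begin{enumerate}[label=(\arabic*)]
\item The law of $\xi_n$ given $(V,\Y_A)$ is at distance $o_P(1)$ from $\N(T_n,1/(1+r_t))$, for some functions $T_n=O_P(1)$ of $(V,\Y_A)$.
\item If $t<1$, then $L_A\to-H(Y\mid W_{r_t})$ in $L^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: removing a row.} Generate $V$ from a matrix $\X$ with independent $\N(0,1)$ entries. Let $V_-\subset\bbR^{n-1}$ be the column space of the first $n-1$ rows of $[\one_n,\X]$. Let $\bar\x$ and $\X_c$ be the mean and the centered matrix of the predictors in those rows. For large $n$, almost surely $V=\{(\bv,\bc^T\bv):\bv\in V_-\}$, where
\[
\bc=\frac{\one_{n-1}}{n-1}+\bc',\qquad \bc'=\X_c(\X_c^T\X_c)^{-1}(\x_n-\bar\x).
\]
By Hotelling's distribution, $\|\bc'\|^2$ is $n/(n-1)$ times a ratio of independent $\chi^2_p$ and $\chi^2_{n-1-p}$ variables. Hence $\|\bc\|^2\convp\kappa/\delta$. By invariance under orthogonal maps fixing $\one_{n-1}$, the direction of $\bc'$ is uniform in $V_-^c$ given $V_-$ and $\|\bc'\|$. On an enlarged probability space we can therefore write
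\begin{equation}\label{eq:c}
\bc'=\{1+o_P(1)\}\,\bz/\sqrt{\delta n},\qquad \bz\mid V_-\sim\N(\zero,\Proj_{V_-^c}),
\end{equation}
where the factor in braces is a scalar.

Define a second distribution $P^0$. The design and $\bz$ are as above. Given these, $\bxi_-=(\xi_1,\dots,\xi_{n-1})^T\sim\N(\zero,s\Proj_{V_-})$ and $\xi_n=\bc^T\bxi_-$, and $\Y$ is generated from $\bxi$ as before. Under $\tilde P$, the density of $\bxi_-$ on $V_-$ is proportional to $\exp\{-[\|\bv\|^2+(\bc^T\bv)^2]/(2s)\}$. Thus
\begin{equation}\label{eq:LR}
\frac{d\tilde P}{dP^0}=(1+\|\bc\|^2)^{1/2}\exp\Big(-\frac{\xi_n^2}{2s}\Big).
\end{equation}
Since $\|\bc\|=O_P(1)$ under both distributions, any quantity that is $o_P(1)$ or $O_P(1)$ under $P^0$ is also so under $\tilde P$.

\emph{Step 2: the removed coordinate under $P^0$.} Let $\nu$ be the $P^0$-posterior of $\bxi_-$ given $(V,\Y_A)$. It depends only on $(V_-,\Y_A)$. Let $\mm$ be its mean, and put $e_n=\tr\,\Cov(\nu)/n$ and $M_n=\bc^T\mm$. The negative log density of $\nu$ on $V_-$ has Hessian between $1/s$ and $1/s+\gamma^2$. By (F1),
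\[
\frac{\kappa}{\kappa+\gamma^2}-o(1)\le e_n\le1+o(1).
\]
Let $\bxi^1$ and $\bxi^2$ be conditionally independent draws from $\nu$; we may take $\bxi^1=\bxi_-$. By (F1), each of $\|\bxi^1-\mm\|^2$, $(\bxi^1-\mm)^T(\bxi^2-\mm)$ and $\mm^T(\bxi^1-\mm)$ has expected conditional variance $O(n)$. Also $\|\bxi^1\|^2\sim s\chi^2_{p+1}$, so $\|\bxi^1\|^2/n\convp1$. The Gram matrix of $(\bxi^1-\mm,\bxi^2-\mm,\mm)$ is therefore
\[
n\,\mathrm{diag}(e_n,e_n,1-e_n)+o_P(n).
\]
The projections of these three vectors onto $\one_{n-1}$ have length $O_P(1)$, because that of $\bxi_-$ has second moment $s$. The vector $\bz$ is independent of them given $V_-$. By \eqref{eq:c}, their inner products with $\bc$ therefore have a conditional law, given $(V_-,\bxi^1,\bxi^2,Y_1,\dots,Y_{n-1})$, at weak distance $o_P(1)$ from
\begin{equation}\label{eq:triple}
\N\big(\zero,\ \mathrm{diag}(e_n,e_n,1-e_n)/\delta\big).
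\end{equation}

We now use the second-moment argument of \citet{Diaconis1984}. For a bounded Lipschitz function $\phi$, let $\bar\phi(e)=\E\phi(\sqrt{e/\delta}\,Z)$. Then
\[
\E\Big\{\int\phi(\bc^T(\bv-\mm))\,\nu(d\bv)-\bar\phi(e_n)\Big\}^2=\E\prod_{l=1}^2\big\{\phi(\bc^T(\bxi^l-\mm))-\bar\phi(e_n)\big\},
\]
and this tends to zero by \eqref{eq:triple}. Hence the $P^0$-posterior of $\xi_n$ is at distance $o_P(1)$ from $\N(M_n,e_n/\delta)$.

Along any subsequence on which $e_n\convd e$, we also obtain $(e_n,M_n,\xi_n)\convd(e,M,\xi)$. Given $e$, the variables $M\sim\N(0,(1-e)/\delta)$ and $\xi-M\sim\N(0,e/\delta)$ are independent. In particular $\xi\sim\N(0,1/\delta)$, independently of $e$.

\emph{Step 3: restoring the row.} The ratio \eqref{eq:LR} converges jointly with these variables to $\delta^{-1/2}\exp(-\kappa\xi^2/2)$, which has conditional mean one given $e$. By Le Cam's third lemma, the limit under $\tilde P$ is obtained by reweighting with this factor. The law of $e$ is unchanged. Given $e$, the pair $(M,\xi)$ is centered and jointly normal, with $\Var(\xi)=1/(\delta+\kappa)=1$ and
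\begin{equation}\label{eq:re}
\Var(\xi\mid M)=\frac1{\delta/e+\kappa}=\frac1{1+r},\qquad\text{where } e=\frac\delta{\delta+r}.
\end{equation}
Here $r\in[0,\infty)$ by the bounds on $e_n$. Given $e$, observing $M$ is thus equivalent to observing $W_r$.

By \eqref{eq:LR}, the $\tilde P$-posterior $\nu'$ of $\bxi_-$ given $(V,\Y_A)$ is $\nu$ reweighted by $w=\exp\{-(\bc^T\bv)^2/(2s)\}$. If $Y_n$ is also observed, $w$ has the further factor $f(Y_n\mid a+\gamma\bc^T\bv)$. In both cases $w$ is a positive continuous function of $\bc^T\bv$, bounded by one, and $M_n=O_P(1)$. The posterior of $\xi_n$ is therefore at distance $o_P(1)$ from $\N(M_n,e_n/\delta)$ reweighted in the same way. When $Y_n$ is not observed, that distribution is, up to $o_P(1)$,
\begin{equation}\label{eq:cav}
\N\Big(\frac{\delta M_n}{\delta+\kappa e_n},\ \frac1{\delta/e_n+\kappa}\Big).
\end{equation}
The posterior variance of $\xi_n$ is approximated as well, since fourth central moments are bounded by (F1).

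The same reasoning shows that $\int w\,d\nu$ is bounded away from zero in probability. Thus $\KL(\nu'\|\nu)\le-\log\int w\,d\nu=O_P(1)$, and (F2) gives
\begin{equation}\label{eq:stable}
\mathcal W_2(\nu',\nu)=O_P(1).
\end{equation}
The functional $(\tr\,\Cov)^{1/2}$ is 1-Lipschitz for $\mathcal W_2$, and $\xi_n$ has posterior variance at most $s$. So the average posterior variance of $\xi_1,\dots,\xi_n$ is $e_n+o_P(1)$, whether or not $Y_n$ is observed.

\emph{Step 4: the fixed point.} Let $\sigma_i^2=\Var(\xi_i\mid V,\Y_A)\le s$ under $\tilde P$, and let $E_n=n^{-1}\sum_i\sigma_i^2$. Pass to a subsequence on which $E_n\convd e$, and let $\phi$ be bounded and continuous. Steps 1--3 apply to any row $i$ in place of row $n$, with $A\setminus\{i\}$ in place of $A$. They show that $E_n=e_n+o_P(1)$ and, with $r$ related to $e$ by \eqref{eq:re}, that
\[
\E[\phi(E_n)\sigma_i^2]\to
\begin{cases}
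\E[\phi(e)\,\mmse(r)]&\text{if }i\in A,\\
\E[\phi(e)/(1+r)]&\text{if }i\notin A.
\end{cases}
\]
By exchangeability, the left side depends only on whether $i\in A$. Averaging over $i$ gives $\E[\phi(e)e]=\E[\phi(e)v_t(r)]$. Since $\phi$ is arbitrary, $v_t(r)=e=\delta/(\delta+r)$ almost surely, and $r=r_t$ by Lemma~\ref{lem:scalar}. Every subsequential limit is the same, so $e_n\convp\delta/(\delta+r_t)$ under $\tilde P$. By Step 3 this also holds under $P^0$. Part (1) now follows from \eqref{eq:cav}.

\emph{Step 5: the average log score.} Fix $K>0$ and let $\phi(q)=\max(\log q,-K)$, a bounded Lipschitz function on $[0,1]$. Let $L$ be the average of $\phi(q_{i,A})$ over $i\notin A$. Let $L_-$ be the average over $i\notin A\cup\{n\}$ of the same quantities, computed from $\nu$ in place of $\nu'$. Since $F$ is Lipschitz and $t<1$, \eqref{eq:stable} gives $L-L_-=o_P(1)$.

The variable $L_-$ is a function of $(V_-,Y_1,\dots,Y_{n-1})$, and by Step 4 the distribution \eqref{eq:triple} has a nonrandom limit. Hence $L_-$ is asymptotically independent of $(M_n,\xi_n,Y_n)$ under $P^0$. The same holds under $\tilde P$, because the limit of \eqref{eq:LR} depends on $\xi$ alone. By \eqref{eq:cav}, $q_{n,A}$ is within $o_P(1)$ of a fixed continuous function of $(M_n,Y_n)$. Exchangeability then gives
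\[
\E L^2=\E[L\,\phi(q_{n,A})]=\E L\cdot\E\phi(q_{n,A})+o(1)=(\E L)^2+o(1).
\]
Also, $q_{n,A}$ converges in distribution to $q$, the conditional probability of the realized $Y$ given $W_{r_t}$. Thus $L\to\E\phi(q)$ in $L^2$.

For a binary response, $\E\log^2q_{i,A}\le2\max_{0<x\le1}x\log^2x<2$. So $\E|L_A-L|\le2/K$, and letting $K\to\infty$ proves part (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Lemma~\ref{lem:scalar} gives the claims about $r^*=r_1$ and about the maximum.

(1) Factor $\tilde m_\omega(\Y\mid V)$ into successive conditional probabilities, take logarithms, and average over all orderings of the rows. The result is
\[
\log\tilde m_\omega(\Y\mid V)=\sum_{j=0}^{n-1}\binom nj^{-1}\sum_{|A|=j}L_A .
\]
Under $\tilde P$ the law of $L_A$ depends only on $|A|$, and $\E|L_A|\le\log2$. Apply Lemma~\ref{lem:cavity}(2) with $|A|=\lfloor tn\rfloor$. Bounded convergence and Lemma~\ref{lem:scalar} give
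\[
\frac1n\log\tilde m_\omega(\Y\mid V)\to-\int_0^1H(Y\mid W_{r_t})\,dt=-H(Y)+\Psi_1(r^*)
\]
in $L^1(\tilde P)$, and hence in $L^1(P_\omega)$ by \eqref{eq:contig}.

We have $m_\omega\le2s\,\tilde m_\omega$ and $\E_\omega(\tilde m_\omega/m_\omega)\le1$. Together with \eqref{eq:logn}, this gives $\log m_\Lambda-\log\tilde m_\omega=O_P(\log n)$. Under $P_\omega$ the $Y_i$ are marginally independent copies of $Y$, and $\Lambda_0$ has full support, so $n^{-1}\log m_0(\Y)\convp-H(Y)$. This proves \eqref{eq:BF}.

(2) By Lemma~\ref{lem:cavity}(1) with $A=\{1,\dots,n-1\}$, and by \eqref{eq:contig}, the posterior of $\eta_n$ given $D$ under $\tilde\Pi_\omega$ has the stated normal approximation, with $T_n=O_P(1)$ under $P_\omega$. We transfer this to $\Pi_\Lambda$ and $\Pi_\omega$.

For any one of these three priors, let $\nu_D$ be the posterior of $\eta_n$ given $D$, and let $\nu_y$ be its posterior given $D$ and $Y_n=y$. By \eqref{eq:three}, the three versions of $\nu_{Y_n}$ are within $o_P(1)$ of each other. For $y=0,1$, Jensen's inequality gives
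\[
\E_\omega\{-\log P_\omega(Y_n=y\mid D)\}\le\E\{-\log f(y\mid a+\gamma\xi)\}<\infty .
\]
Each value of $y$ thus has conditional probability bounded away from zero in probability. It follows that the three versions of $\nu_y$ are within $o_P(1)$ of each other for both values of $y$.

Put $q=\int F\,d\nu_D$. Both $q\int(1-F)\,d\nu_1$ and $(1-q)\int F\,d\nu_0$ equal $\int F(1-F)\,d\nu_D$. Therefore
\[
\nu_D=q\nu_1+(1-q)\nu_0,\qquad q=\frac{\int F\,d\nu_0}{\int F\,d\nu_0+\int(1-F)\,d\nu_1}.
\]
For $\tilde\Pi_\omega$, the denominator is bounded away from zero in probability, by the normal approximation. Hence the three versions of $\nu_D$ are within $o_P(1)$ of each other. By Theorem~\ref{thm:inv}(1), the version for $\Pi_\omega$ is the sampling distribution of $\eta_n$ given $D$.

Finally, $\xi_n\sim\N(0,1)$ under $P_\omega$. Conditioning on $D$ gives, for each real $x$,
\[
e^{-x^2/2}=e^{-x^2/\{2(1+r^*)\}}\,\E_\omega e^{\mathrm ixT_n}+o(1).
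\]
So $T_n\convd\N(0,r^*/(1+r^*))$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:match}}\label{app:match}

\begin{proof}
(1) Under $P_\omega$ the $\eta_i$ are independent $\N(a,\gamma^2)$, so the $Y_i$ are marginally independent Bernoulli$(\vartheta(\omega))$. By Theorem~\ref{thm:inv}(1), averaging over a uniform $V$ gives
\[
\E\,m_\Lambda(\y\mid V)=\int\vartheta(\omega)^{\sum y_i}\{1-\vartheta(\omega)\}^{n-\sum y_i}\,\Lambda(d\omega)=m_0(\y).
\]
In dimension $n$ the only possible space is $V=\bbR^n$, so $m_\Lambda(\y\mid\bbR^n)=m_0(\y)$. For normal predictors independent of $\Y$, the space $V$ is uniform given $\Y$, and it equals $\bbR^n$ when $p\ge n-1$. Both claims follow.

(2) Let $M(y_1,y_2)$ be the marginal likelihood at $(y_1,y_2,y,\dots,y)$, divided by the product of the factors $h$. Under the null model it depends only on $y_1+y_2$. Hence the three terms below are finite and
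\[
M(y+\Delta,y-\Delta)+M(y-\Delta,y+\Delta)-2M(y,y)=0 .
\]
Under a prior $\Pi$ on $\etab$, with $\theta_i=\theta(\eta_i)$, the left side equals
\[
2\int\big[\cosh\{\Delta(\theta_1-\theta_2)\}-1\big]\exp\Big\{\sum_i[y\theta_i-b(\theta_i)]\Big\}\,\Pi(d\etab).
\]
So $\eta_1=\eta_2$ almost everywhere under $\Pi$. The same argument applies to every pair of rows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:chic}}\label{app:chic}

\begin{proof}
Let $\ell$ be the log likelihood, and put $z_0=2\sup_{\etab\in V}\{\ell(\etab)-\ell(\zero)\}$. Then $z=z_0-O_P(1)$. Let $\boldsymbol\epsilon=2\Y-\one_n$. Since $\log\cosh x\le x^2/2$,
\[
z_0\ge\max_{\etab\in V}\{\boldsymbol\epsilon^T\etab-\|\etab\|^2/4\}=\|\Proj_V\boldsymbol\epsilon\|^2 .
\]
The right side has mean $p+1$ and variance at most $2(p+1)$, so $z_0\ge p\{1+o_P(1)\}$.

Suppose that the MLE $\hat\etab$ exists. Put $w=F(1-F)$ and $\zeta(x)=2\int_0^xt\,w(t)\,dt$. The likelihood equations give $z_0=\sum_i\zeta(\hat\eta_i)$, while
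\[
Q=\min_c\sum_iw(\hat\eta_i)(\hat\eta_i-c)^2\le\sum_iw(\hat\eta_i)\hat\eta_i^2 .
\]
For $x\ge0$ we have $\zeta(x)\le2x\int_0^xw=x\tanh(x/2)$. Therefore
\[
\{\zeta(x)-x^2w(x)\}'=x^2w(x)\tanh(x/2)\ge xw(x)\zeta(x)=\{\zeta(x)^2/4\}' .
\]
By symmetry, $\zeta(x)-x^2w(x)\ge\zeta(x)^2/4$ for all $x$. The Cauchy--Schwarz inequality then gives $z_0-Q\ge z_0^2/(4n)$.

Next, $\mathcal J_0/\mathcal J\ge4\bar Y(1-\bar Y)$. Both priors give the event $\{g\le1/p\}$ probability at least a constant times $n^{-2}$, and on this event $u^{p/2}e^{-uQ/2}\ge e^{-(1+Q)/2}$. Hence
\[
\log\textsf{CHIC}\ge\frac{z_0^2}{8n}-2\log n-O_P(1)\ge\frac{p^2}{8n}\{1+o_P(1)\}.\qedhere
\]
\end{proof}

\end{document}
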